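# Guaranteed Approximate Inference with Fixed Plans over the Lineage

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a relational engine can approximate the probability of a union of conjunctive queries over a tuple-independent database deterministically, with a number of operators that does not depend on the data. For every $0<\varepsilon\le 1/2$ and every integer $r\ge1$, we construct one plan whose score lies between the true probability and $1+\varepsilon$ times that probability. The plan reads the lineage of the query and uses relational algebra, arithmetic, group-by, and running sums over ordered rows. Its size is at most $(r/\varepsilon)^c$, and on a lineage of $n$ terms it produces at most $(r/\varepsilon)^c\,n^{1+1/r}$ rows, where $c$ is a large constant that depends only on the query. The dissociation plans of Gatterbauer and Suciu also give upper bounds, but they require self-join-free queries and can be off by a factor $\Omega(n)$. Taking $r=\lceil\log_2 n\rceil$ gives, for every fixed query and arbitrary tuple probabilities, a deterministic approximation scheme with $n\,(\log n/\varepsilon)^{O(1)}$ arithmetic operations.

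## 1. Introduction

Query evaluation over probabilistic databases is #P-hard already for $q_0 :\!- R(x),S(x,y),U(y)$ [4]. Systems therefore approximate, and each of the established methods gives something up.

Sampling achieves relative error $\varepsilon$ in time essentially linear in the lineage [13, 2], but its result is correct only with high probability. Branch-and-bound methods return guaranteed intervals [5, 20], but come with no polynomial bound on the number of branches. Trevisan's deterministic algorithm takes linear time on DNF formulas of constant width [18], but it is designed for variables of probability $1/2$. Encoding a probability like $1/n$ with fair bits makes the width logarithmic, and the deterministic algorithms for such formulas in [14, 10] take superpolynomial time.

Gatterbauer and Suciu [8] proposed to leave the whole computation to the database engine. They proved that every plan for a self-join-free conjunctive query $q$ computes the probability of a *dissociation* of $q$, and hence an upper bound on $\mathbb P(q)$. The best such bound, the *propagation score* $\rho(q)$, is obtained from a set of minimal plans that depends only on $q$. It is exact for safe queries. For unsafe queries it can be very loose: for $q_0$, the ratio $\rho(q_0)/\mathbb P(q_0)$ can grow linearly with the database (Example 1).

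In this paper, we keep the fixed plan and the one-sided guarantee, and add a guarantee on accuracy. For every union of conjunctive queries $q$, with or without self-joins, one plan computes a score $\rho_\varepsilon(q)$ such that
$$\mathbb P(q)\le\rho_\varepsilon(q)\le(1+\varepsilon)\,\mathbb P(q)$$
on *every* tuple-independent database. The size of the plan is polynomial in $1/\varepsilon$. Neither the arity of its views nor the exponent of the data size depends on $\varepsilon$, and that exponent, measured against the lineage, is as close to 1 as we wish.

The guarantee has a price. Our plan uses arithmetic and ordered aggregates, which SQL offers but the plans of [8] do not need. It reads the full join of the query, which those plans can sometimes avoid. Finally, the degree of the polynomial in $1/\varepsilon$ is large, so the result is theoretical and we report no experiments.

**Contributions.**

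1. We give a data-dependent dissociation with small *relative* error for monotone DNF formulas of constant width. After it, every term contains one of a set of *pivot* variables whose total probability is bounded independently of the data (Section 3).
2. We remove the pivots in a data-independent number of rounds, using only the probabilities of formulas of smaller width and almost linear total size (Section 4).
3. We unroll the resulting recursion into one plan (Theorem 14), and derive a deterministic approximation scheme whose number of operations is near-linear in the lineage (Corollary 15).

Several of our tools are known. We credit them where they are used and in Section 6.

## 2. Background

**Probabilistic Databases.** A tuple-independent database $D$ assigns a rational probability to each tuple, and a random world contains each tuple independently with that probability. A *union of conjunctive queries* (UCQ) is a finite disjunction $q$ of conjunctive queries with the same head variables. We let $w$ be the largest number of atoms in a disjunct.

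The *lineage table* of $q$ on $D$ is the union of the full joins of the disjuncts. It has one row for each disjunct and each satisfying assignment of all its variables. The row holds the answer tuple, and the identifiers and probabilities of the at most $w$ tuples used. We write $n\ge1$ for the number of rows. The rows of an answer $\mathbf a$ form a monotone DNF formula whose probability is $\mathbb P(q(\mathbf a))$.

**Plans.** The plans of [8] multiply scores in joins, and combine scores $s_i$ into $1-\prod_i(1-s_i)$ in projections. For a self-join-free conjunctive query, the minimum score $\rho(q)$ over all plans satisfies $\mathbb P(q)\le\rho(q)$, with equality if $q$ is safe [8].

**Example 1 (Unbounded ratio).** Consider $q_0$. Give $R(0)$ and $U(0)$ probability $1/k$, and give $R(i),U(i),S(0,i),S(i,0)$ probability 1 for $i=1,\dots,k$. Then $n=2k$ and $\mathbb P(q_0)\le 2/k$. The plan that projects away $y$ first obtains the score $1/k$ for each of the $k+1$ values of $x$. The other minimal plan is symmetric. Hence $\rho(q_0)=1-(1-1/k)^{k+1}\ge1-1/e$, which is too large by a factor $\Omega(n)$. ∎

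**Definition 2 (Extended plan).** An *extended plan* is a sequence of view definitions. Each applies one of the following operators to input tables, constant tables, or earlier views:

1. selection or projection, with conditions and new columns built from $+,-,\times,/$, comparisons, case distinctions, $\lfloor x\rfloor$, and integer roots $\lceil x^{1/k}\rceil$;
2. equi-join, product, union, or difference;
3. group-by with `sum` or `min`;
4. a running sum, `sum(..) over (partition by .. order by ..)`.

The *size* of the plan is its number of symbols. Its *cost* on an input is the total number of rows in its views.

An extended plan has no loops and no randomness. Running sums provide row numbers and thus fresh identifiers. Any order on the domain will do. Every operator can be executed by sorting, so evaluating a plan takes $\mathrm{poly}(\text{size})\cdot N\log N$ arithmetic operations and comparisons, where $N$ is the cost plus the number of input rows.

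**Boolean Formulas.** All formulas are monotone DNFs over independent variables $X$ with probabilities $p(X)$. We delete variables of probability 0 together with their terms. A term is a set of variables, and a formula is a set of terms. The empty term is true. The *width* of a formula is the size of its largest term.

For a set $C$ of variables, let $p(C)=\prod_{X\in C}p(X)$. We also write $C$ for the event that all its variables are true. The *load* of $C$ in $F$ is
$$\mu_F(C)=\sum_{T\in F,\ T\supseteq C}p(T\setminus C).$$
Thus $\mu_F(\emptyset)$ is the expected number of true terms. If $F$ has width at most $w$, then exchanging the order of summation gives, for every set $I$,
$$\sum_{C\supseteq I}p(C\setminus I)\,\mu_F(C)=\sum_{T\in F,\ T\supseteq I}2^{|T\setminus I|}p(T\setminus I)\le 2^w\mu_F(I).\tag{1}$$

We view formulas as 0/1 random variables, and write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|=\langle f,f\rangle^{1/2}$. Our construction uses one external result.

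**Theorem 3 (Janson's inequality [12, Theorem 2.14]).** *Let $G$ be a nonempty formula with nonempty terms. Let $m=\sum_{T\in G}p(T)$ and $V=\sum p(T\cup T')$, where the second sum is over all ordered pairs of intersecting terms, including $T=T'$. Then $\mathbb P(\neg G)\le\exp(-m^2/(2V))$.*

## 3. Dissociation of Lineages

This section transforms a formula of width at most $w\ge1$ in two steps. We first make the expected number of true terms comparable to the probability (Section 3.1). We then dissociate, with an error that is a small fraction of this expectation (Section 3.2).

### 3.1 Absorption

If a set has a large load that is spread over many variables, then the formula is almost surely true whenever the set is true. The set can then replace all terms that contain it. This is a weighted form of the quasi-sunflower argument of Rossman [17] and of Gopalan, Meka, and Reingold [10]. We treat all sets of the same size at once, and we bound the relative error.

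**Definition 4 (Absorption).** Fix an integer $h\ge2^w$, and let $F_w=F$. For $j=w-1,\dots,0$, call a set $C$ of size $j$ *saturated* if $\mu_{F_{j+1}}(C)>h^{w-j}$. Obtain $F_j$ from $F_{j+1}$ by removing all terms that contain a saturated set of size $j$, then adding these saturated sets as terms. The result is $F^\circ=F_0$.

A saturated set lies in more than $h\ge 2^w$ removed terms, and a term has at most $2^w$ subsets. Hence the number of terms never grows.

**Example 5 (Example 1 cont.).** Here $w=3$, and no pair of tuples is saturated. Both $R(0)$ and $U(0)$ have load $k$. If $k>h^2$, then $F^\circ=R(0)\vee U(0)$, which has exactly the right probability. ∎

**Lemma 6 (Absorption).** *Let $L=(2h)^w$ and $\xi=\exp(-h/2^{w+1})$. Then*
$$\mu_{F^\circ}(\emptyset)\le L\,\mathbb P(F^\circ)\qquad\text{and}\qquad 0\le\mathbb P(F^\circ)-\mathbb P(F)\le L^{w+1}\xi\,\mathbb P(F^\circ).$$

*Proof.* We first observe that
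$$\mu_{F_j}(C)\le h^{w-|C|}\quad\text{whenever } j\le|C|\le w.\tag{2}$$
This is clear for $j=w$. In the step from $F_{j+1}$ to $F_j$, a saturated set of size $j$ gets load 1. Any other set of size at least $j$ lies in no added term, so its load does not grow. This proves (2).

Let $Z$ be the number of true terms of $F^\circ$. Grouping the pairs of terms by their intersection and using (2), we obtain
$$\mathbb E[Z^2]\le\sum_{T\in F^\circ}p(T)\sum_{I\subseteq T}\mu_{F^\circ}(I)\le L\,\mathbb E[Z].$$
Since $\mathbb E[Z]^2\le\mathbb E[Z^2]\,\mathbb P(Z>0)$, the first claim follows.

Next we show by downward induction on $j$ that
$$\mathbb P(\neg F\mid C)\le L^{w-j}\xi\quad\text{for every term } C\in F_j.\tag{3}$$
For $j=w$ the left side is 0. For $j<w$, we only need to consider a saturated set $C\notin F_{j+1}$ of size $j$. Each summand of its load is at most 1. So there is a family $\mathcal S$ of terms $T\supsetneq C$ of $F_{j+1}$ with
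$$h^{w-j}\le m:=\sum_{T\in\mathcal S}p(T\setminus C)\le h^{w-j}+1.$$
Apply Theorem 3 to $\{T\setminus C:T\in\mathcal S\}$. By (2),
$$V\le\sum_{T\in\mathcal S}p(T\setminus C)\sum_{C\subsetneq I\subseteq T}\mu_{F_{j+1}}(I)\le m\,2^wh^{w-j-1}.$$
Thus, given $C$, the probability that no term of $\mathcal S$ is true is at most $\xi$. Therefore
$$\mathbb P(\neg F\mid C)\le\xi+\sum_{T\in\mathcal S}p(T\setminus C)\,\mathbb P(\neg F\mid T)\le(h^w+2)L^{w-j-1}\xi\le L^{w-j}\xi,$$
which proves (3).

Finally, $F$ implies $F^\circ$. By (3),
$$\mathbb P(F^\circ\wedge\neg F)\le\sum_{C\in F^\circ}p(C)\,\mathbb P(\neg F\mid C)\le L^w\xi\,\mu_{F^\circ}(\emptyset).$$
The second claim now follows from the first. ∎

### 3.2 Cores and pivots

A dissociation replaces different occurrences of a variable with independent copies [7]. In [8], the query determines which occurrences are separated. We let the loads determine it.

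**Definition 7 (Core dissociation).** Let $F$ have no empty term, and let $0<\gamma<1$. Put $\tau_w=1$ and $\tau_j=\gamma\,\tau_{j+1}^2$ for $j=w-1,\dots,1$. A set $C$ with $1\le|C|\le w$ is *heavy* if $\mu_F(C)\ge\tau_{|C|}$. A *core* is an inclusion-minimal heavy set. The formula $F^\Delta$ is obtained in two steps:

1. Delete every term that contains two distinct intersecting cores.
2. In every remaining term, replace each core $C$ that it contains by a new variable $Y_C$ with $p(Y_C)=p(C)$. The same $Y_C$ is used in all these terms.

The variables $Y_C$ that occur in $F^\Delta$ are its *pivots*.

We can think of $Y_C$ as the conjunction of fresh copies of the variables in $C$. Every term of $F$ is heavy, so *every term of $F^\Delta$ contains a pivot*. Neither the width nor the number of terms grows.

**Example 8 (Cores).** Let $w=2$, and give all variables probability $1/k<\gamma$. In $\bigvee_{i,j\le k}X_iZ_j$, each variable has load 1 and is a core. The pivots have total probability 2. In $\bigvee_{i\le k^2}X_iZ_i$, no variable is heavy and the cores are the terms. The pivots have total probability 1, although every set of original variables that meets all terms has total probability at least $k$. ∎

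**Theorem 9 (Core dissociation).** *Let $M$ be the sum of the probabilities of the pivots. Then*
$$M\le2^w\gamma^{-2^w}\mu_F(\emptyset)\qquad\text{and}\qquad|\mathbb P(F^\Delta)-\mathbb P(F)|\le8^w\gamma\,\mu_F(\emptyset).$$

*Proof.* Write $\mu=\mu_F$. Every core has load at least $\tau_1\ge\gamma^{2^w}$. So (1) with $I=\emptyset$ gives the bound on $M$.

Let $\mathcal I$ be the family of nonempty proper subsets of cores. For $I\in\mathcal I$, let $\sigma(I)$ be the sum of $p(C\setminus I)$ over all cores $C\supsetneq I$. These cores have load at least $\tau_{|I|+1}$, so (1) gives $\sigma(I)\le2^w\mu(I)/\tau_{|I|+1}$. Since $I$ is not heavy, $\mu(I)<\gamma\,\tau_{|I|+1}^2$. Hence both $\sigma(I)^2$ and $\sigma(I)\mu(I)$ are at most $4^w\gamma\,\mu(I)$. Using (1) again,
$$\sum_{I\in\mathcal I}p(I)\,\sigma(I)^2\le8^w\gamma\,\mu(\emptyset),\qquad\sum_{I\in\mathcal I}p(I)\,\sigma(I)\,\mu(I)\le8^w\gamma\,\mu(\emptyset).\tag{4}$$

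Step 1 can only lower the probability. It does so by at most $\sum p(C\cup C')$, taken over pairs of distinct intersecting cores. The intersection of such a pair lies in $\mathcal I$, so the first sum in (4) bounds this loss.

We perform step 2 one core $C$ at a time. The cores inside a remaining term are disjoint. Hence a current term contains $C$ if and only if its original term did. Write the current formula as $G\vee(C\wedge H)$, where no term of $G$ contains $C$ and $H$ has no variable of $C$. Let $G'$ be $G$ with the variables of $C$ set to true. Then
$$
\begin{aligned}
\mathbb P(G\vee(Y_C\wedge H))-\mathbb P(G\vee(C\wedge H))
&=p(C)\big(\mathbb P(H\wedge\neg G)-\mathbb P(H\wedge\neg G')\big)\\
&=p(C)\,\mathbb P(H\wedge G'\wedge\neg G)\ \ge\ 0.
\end{aligned}
$$
If $G'\wedge\neg G$ holds, then $T^*\setminus C$ is true for some term $T^*$ of $G$ that meets $C$. Let $T\in F$ be the original term of $T^*$. Then $\emptyset\ne T\cap C\ne C$. Also $p(T^*\setminus C)\le p(T\setminus C)$, because $p(T^*)=p(T)$ and $T^*\cap C\subseteq T\cap C$.

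The total gain in step 2 is therefore at most $\sum p(C\cup T)$, taken over cores $C$ and terms $T\in F$ with $\emptyset\ne T\cap C\ne C$. Grouping by $I=T\cap C$ bounds this by the second sum in (4). The two steps move the probability in opposite directions, so the claim follows. ∎

## 4. Reducing the Width

In this section, $F$ has width at most $w$, every term contains a pivot, and the pivots have total probability $M$. Assigning values to all pivots reduces the width, but there are too many pivots and too many assignments. We describe a compression procedure (Section 4.1), and use it first to reduce the number of pivots (Section 4.2), then the number of assignments (Section 4.3).

We fix integers $r\ge1$ and $1/\eta\ge2$, and put
$$\zeta=\eta/r,\qquad K=2/\zeta^2,\qquad\theta=\zeta^2/8.\tag{5}$$
We assume a subroutine that estimates the probability of any formula of width at most $w-1$ with absolute error at most $\theta$. All errors below are proportional to $M$, which will later make them relative errors.

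### 4.1 Compression

Let $G_1,\dots,G_k$ be formulas of width at most $w-1$, and let $\alpha$ be a probability vector. The procedure `Compress` obtains estimates $u_{ij}$ of $\mathbb P(G_i\vee G_j)$ for all $i,j$, and computes
$$d_{ij}=\sum_l\alpha_lu_{il}+\sum_l\alpha_lu_{lj}-u_{ij}-\sum_{l,l'}\alpha_l\alpha_{l'}u_{ll'}.$$
It then chooses indices $i_1,\dots,i_K$, where $i_{t+1}$ is the least $j$ that minimizes $\sum_{v\le t}d_{i_vj}$. It returns the probability vector $\alpha'$, where $\alpha'_i$ is the fraction of chosen indices that equal $i$.

The next lemma is the greedy form of Maurey's lemma [16], closely related to kernel herding [3]. Yin and Zhang [21] use such a compression for deterministic approximate counting. We include a proof because our inner products are inexact.

**Lemma 10 (Compression).** *The vector $\alpha'$ has at most $K$ nonzero entries, and $\big\|\sum_i(\alpha'_i-\alpha_i)G_i\big\|\le\zeta$.*

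*Proof.* Let $g_i=G_i-\sum_l\alpha_lG_l$, so that $\|g_i\|\le1$. Since $\langle1-G_i,1-G_j\rangle=1-\mathbb P(G_i\vee G_j)$, expanding the inner product gives $|d_{ij}-\langle g_i,g_j\rangle|\le4\theta$.

We have $\sum_j\alpha_jd_{ij}=0$ for every $i$. So the minimum in each round is at most 0. For $e_t=g_{i_1}+\dots+g_{i_t}$, this gives
$$\|e_{t+1}\|^2\le\|e_t\|^2+8\theta t+1.$$
Hence $\|e_K/K\|^2\le1/K+4\theta=\zeta^2$, and $e_K/K=\sum_i(\alpha_i'-\alpha_i)G_i$. ∎

### 4.2 Thinning the pivots

Let $b$ be a positive integer such that there are at most $b^r$ pivots. We leave the pivots of probability at least $\eta$ unchanged. We list the others in some order, and put each into the *chunk* with index $\lfloor x/\eta\rfloor$, where $x$ is the total probability of its predecessors in the list. The indices are at most $M/\eta$, and each chunk has total probability less than $2\eta$.

We process the chunks one after another. For the current chunk $B$ and each $Y\in B$, let
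$$G_Y=\{T\setminus\{Y\}:T\in F,\ T\cap B=\{Y\}\}.$$
These formulas have width at most $w-1$ and contain no variable of $B$.

Comparing all pairs in $B$ would have quadratic cost, so we use merge-and-reduce [15]. Number the pivots of $B$ as $0,1,\dots$, and do the following for each level $\ell=1,\dots,r$:

1. Group the pivots of $B$ that still have positive probability by $\lfloor\text{number}/b^\ell\rfloor$.
2. For each group, with total probability $\beta'$, apply `Compress` to its formulas $G_Y$ with weights $p(Y)/\beta'$. Then set $p(Y)\leftarrow\beta'\alpha'_Y$.

A group comes from at most $b$ groups of the previous level, so *it has at most $bK$ members*. After level $r$, we delete the pivots of probability 0 together with their terms. Other pivots stay on the list even if they no longer occur in any term.

**Lemma 11 (Thinning).** *Thinning preserves $M$, leaves at most $(M/\eta+1)(K+1)$ pivots, and changes $\mathbb P(F)$ by at most $5\eta M$.*

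*Proof.* Every group keeps its total probability, which is less than $2\eta\le1$. Level $r$ has a single group, so at most $K$ pivots of each chunk survive. At most $M/\eta$ pivots lie in no chunk. This proves the first two claims.

Consider a chunk $B$ of total probability $\beta$. Let $H$ consist of the terms that avoid $B$, and let $\Phi=\sum_{Y\in B}p(Y)G_Y$. There are three cases for the variables of $B$:

- If none is true, then $F$ equals $H$.
- If only $Y$ is true, then $F$ equals $G_Y\vee H$. This has probability between $(1-\beta)p(Y)$ and $p(Y)$.
- Two or more are true with probability at most $\beta^2/2$.

Since $H$ and the $G_Y$ are independent of the variables of $B$,
$$\big|\mathbb P(F)-\mathbb P(H)-\langle\Phi,1-H\rangle\big|\le\beta^2.\tag{6}$$
This holds both for the old and for the new probabilities on $B$. The joint distribution of $H$ and the $G_Y$ is the same in both cases.

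By Lemma 10 and the triangle inequality, each level changes $\Phi$ by at most $\zeta\beta$ in norm. All levels together change it by at most $\eta\beta$. By (6) and the Cauchy–Schwarz inequality, $\mathbb P(F)$ changes by at most $\eta\beta+2\beta^2\le5\eta\beta$. Summing over the chunks completes the proof. ∎

### 4.3 Eliminating the pivots

Let $Y_1,\dots,Y_k$ be the remaining pivots, with probabilities $p_1,\dots,p_k$. Enumerating their $2^k$ assignments would be exponential in $1/\eta$. We therefore apply Shannon expansion to one pivot at a time, and compress the branch in which it is true.

Let $\mathbf Y_i=\{Y_1,\dots,Y_i\}$. For $A\subseteq\mathbf Y_i$, define
$$G_{i,A}=\{T\setminus A:T\in F,\ \emptyset\ne T\cap\mathbf Y_i\subseteq A\},\qquad H_i=\{T\in F:T\cap\mathbf Y_i=\emptyset\}.$$
Setting $A$ to true and $\mathbf Y_i\setminus A$ to false turns $F$ into $G_{i,A}\vee H_i$. The part $G_{i,A}$ has width at most $w-1$. The part $H_i$ may have width $w$, but it does not depend on $A$, and we never need its probability.

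We maintain a distribution $\nu_i$ on the subsets of $\mathbf Y_i$, starting with $\nu_0(\emptyset)=1$. In step $i$, we apply `Compress` to the formulas $G_{i,A\cup\{Y_i\}}$ with weights $\nu_{i-1}(A)$, where $A$ ranges over the support of $\nu_{i-1}$. We then set
$$\nu_i(A)=(1-p_i)\,\nu_{i-1}(A),\qquad\nu_i(A\cup\{Y_i\})=p_i\,\alpha'_A.$$
The support of $\nu_i$ has at most $1+iK$ sets. At the end, we obtain an estimate $u_A$ of $\mathbb P(G_{k,A})$ for each nonempty $A$ in the support of $\nu_k$, and return $\sum_{A\ne\emptyset}\nu_k(A)\,u_A$.

**Lemma 12 (Elimination).** *The returned value differs from $\mathbb P(F)$ by at most $2\eta M$.*

*Proof.* Let $E_i=\sum_A\nu_i(A)\,\mathbb P(G_{i,A}\vee H_i)$, so that $E_0=\mathbb P(F)$. Expand $E_{i-1}$ on $Y_i$, and use $\mathbb P(G\vee H_i)=\mathbb P(H_i)+\langle G,1-H_i\rangle$. Both $\alpha'$ and $\nu_{i-1}$ sum to 1, so $\mathbb P(H_i)$ cancels and
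$$E_i-E_{i-1}=p_i\Big\langle\sum_A\big(\alpha'_A-\nu_{i-1}(A)\big)G_{i,A\cup\{Y_i\}},\ 1-H_i\Big\rangle.$$
By Lemma 10, this is at most $p_i\zeta$ in absolute value. Hence $|E_k-\mathbb P(F)|\le\zeta M$.

Every term contains a pivot, so $H_k$ and $G_{k,\emptyset}$ are false. Thus $E_k=\sum_{A\ne\emptyset}\nu_k(A)\,\mathbb P(G_{k,A})$. The weights in this sum add up to $1-\prod_i(1-p_i)\le M$. The final estimates therefore add an error of at most $\theta M$, and $\zeta+\theta\le2\eta$. ∎

## 5. One Fixed Plan

We now combine the four steps into a recursion on the width (Section 5.1), translate the recursion into a plan (Section 5.2), and discuss consequences (Section 5.3).

### 5.1 The recursion

Let $\delta$ be the desired relative error, where $1/\delta\ge2$ is an integer. Put $\kappa=\delta/18$. Choose $h\ge2^w$ such that $L^{w+1}\xi\le\kappa$ in Lemma 6. A value $h=2^{w+1}\cdot O(w^3+\log(1/\kappa))$ suffices. Then put
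$$\gamma=\frac{\kappa}{8^wL},\qquad\Lambda=2^w\gamma^{-2^w}L,\qquad\eta=\frac\kappa\Lambda,\qquad s=\Big(\frac\Lambda\eta+1\Big)(K+1),$$
with $K$ and $\theta$ as in (5). None of these parameters depends on the data.

```text
Algorithm 1: Est(F, w, δ)
Input:  a formula F of width at most w
Output: an estimate of P(F)

1  if w = 0, return 1 if F contains the empty term, and 0 otherwise
2  absorb F, with parameter h                     (Definition 4)
3  if F now contains the empty term, return 1
4  dissociate F on its cores, with parameter γ    (Definition 7)
5  thin the pivots                                (Section 4.2)
6  eliminate the pivots and return the result     (Section 4.3)

Lines 5 and 6 obtain their estimates from Est(·, w−1, θ).
```

No step increases the number of terms. In a formula passed to a recursive call, each term of the calling formula contributes at most one term. So if the original input has at most $n$ terms, every formula in the recursion has at most $n$ terms and $wn$ pivots. We use $b=\lceil(wn)^{1/r}\rceil$ in all calls, with $w$ and $n$ taken from the original input.

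**Proposition 13 (Algorithm 1).** $\ |\mathrm{Est}(F,w,\delta)-\mathbb P(F)|\le\delta\,\mathbb P(F)$.

*Proof.* We use induction on $w$. Line 1 is exact. For $w\ge1$, the recursive calls have relative error at most $\theta$, and hence absolute error at most $\theta$, as Section 4 requires.

Let $P^\circ=\mathbb P(F^\circ)$. By Lemma 6, line 2 causes an error of at most $\kappa P^\circ$. In particular, $P^\circ\le2\,\mathbb P(F)$. Line 3 adds no error.

Lemma 6 also gives $\mu_{F^\circ}(\emptyset)\le LP^\circ$. By Theorem 9, line 4 therefore causes an error of at most $\kappa P^\circ$, and $M\le\Lambda P^\circ$. By Lemmas 11 and 12, lines 5 and 6 add at most $7\eta M\le7\kappa P^\circ$. The total is at most $9\kappa P^\circ\le\delta\,\mathbb P(F)$. ∎

The proof also shows that $M\le\Lambda$. Hence, on every input, *the chunk indices are at most $\Lambda/\eta$, and at most $s$ pivots reach line 6*. This allows us to unroll all loops in advance.

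### 5.2 From the recursion to a plan

**Theorem 14 (Main theorem).** *Let $q$ be a UCQ with at most $w$ atoms per disjunct. There is a constant $c$, depending only on $q$, such that for every $0<\varepsilon\le1/2$ and every integer $r\ge1$ there is an extended plan with the following properties.*

1. *The plan does not depend on the data. Its size is at most $(r/\varepsilon)^c$, and the arity of its views is bounded in terms of $q$ alone.*
2. *Given the lineage table of $q$ on any tuple-independent database, it returns for each answer $\mathbf a$ a score $\rho_\varepsilon(q(\mathbf a))$ with*
$$\mathbb P(q(\mathbf a))\le\rho_\varepsilon(q(\mathbf a))\le(1+\varepsilon)\,\mathbb P(q(\mathbf a)).$$
3. *On a lineage table with $n$ rows, its cost is at most $(r/\varepsilon)^c\,n^{1+1/r}$.*

*Proof.* We construct a plan that runs $\mathrm{Est}(\cdot,w,\delta)$ on many formulas at once. A *batch* consists of a table of formula identifiers and a table of terms. The row of a term holds the identifier of its formula and its variables in increasing order, each with its probability, padded to length $w$. The *volume* of a batch is the number of rows in both tables. All joins and groupings below are done per formula. The number $b$ is computed once and kept in a one-row table.

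Call a quantity *moderate* if it is at most $(r/\delta)^{2^{O(w)}}$. The parameters $h$, $L$, $1/\gamma$, $\Lambda$, $1/\eta$, $K$, $1/\theta$, and $s$ are moderate.

We claim that one level of the recursion can be implemented by a plan of moderate size together with a moderate number of copies of the plan for $\mathrm{Est}(\cdot,w-1,\theta)$. Moreover, on a batch of volume at most $m$, where $m\ge1$, each view of this level and each batch passed to a copy has at most a moderate multiple of $bm$ rows. Lines 1 and 3 are selections and differences. We check the other steps in turn.

*Absorption and dissociation.* A product with the constant table of the $2^w$ sets of positions lists all pairs $C\subseteq T$, along with $p(C)$ and $p(T\setminus C)$. After duplicate elimination, a group-by on $C$ gives the loads. Selections give the saturated sets or the heavy sets. Joins with the list of subsets, followed by differences, remove the absorbed terms. Listing the subsets of the heavy sets in the same way removes those that are not minimal. A self-join on $T$ finds the terms with intersecting cores, and row numbers provide fresh names for the pivots. A modified term is reassembled by numbering its variables and using one join per position. Absorption takes $w$ such rounds and dissociation takes one. Every view has $2^{O(w)}m$ rows.

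*Compression.* We run many instances of `Compress` at once, from the tables $(\text{instance},i,\alpha_i)$ and $(\text{instance},i,j,u_{ij})$. The values $d_{ij}$ take a constant number of joins and sums. Each of the $K$ rounds joins them with the indices chosen so far, sums per $j$, and selects the least minimizer with two uses of `min`. Every view has $O(K)$ rows per pair $(i,j)$.

*Thinning.* A running sum gives the chunk indices. The plan has one stage for each chunk index $0,\dots,\Lambda/\eta$ and each level $1,\dots,r$. A stage treats that chunk in all formulas of the batch, and does nothing where the chunk is empty. A self-join on the group lists the pairs $(Y,Y')$. There are at most $bK$ of them per pivot $Y$, hence at most $bKwm$ in total. Joining the pairs with the terms of $G_Y$ and with those of $G_{Y'}$, and taking the union, gives the batch of all formulas $G_Y\vee G_{Y'}$. Each term of $F$ contributes to at most one $G_Y$ in the chunk. The volume of this batch is therefore at most $(w+2)bKm$. One copy of the recursive plan and one compression follow, and $w$ lookups update the probabilities in the term table.

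*Elimination.* The plan has $s$ stages, and a formula with fewer than $i$ pivots skips stage $i$. We store $\nu_i$ in the tables $(\text{formula},\text{set},\text{weight})$ and $(\text{formula},\text{set},\text{pivot})$. Each has at most $s(1+sK)$ rows per formula. A stage pairs each term with each pair of sets of its formula, which gives at most $(1+sK)^2m$ rows. Then $O(w)$ lookups decide whether the term contributes to either of the two formulas, and remove its variables in $\mathbf Y_i$. One copy of the recursive plan and one compression follow. One more copy at the end gives the values $u_A$.

Before each recursive call, we replace the composite names of the new formulas by row numbers. The arities therefore stay bounded. This proves the claim.

Let $S_w(\delta)$ be the size of the whole plan, and let $C_w(\delta)\,m$ bound its cost. For some moderate $t$, the claim gives
$$S_w(\delta)\le t\,\big(1+S_{w-1}(\theta)\big),\qquad C_w(\delta)\le t\,b\,\big(1+C_{w-1}(\theta)\big).$$
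Both quantities are constant for $w=0$, and $r/\theta$ is moderate. Hence
$$S_w(\delta)\le(r/\delta)^{2^{O(w^2)}},\qquad C_w(\delta)\le(r/\delta)^{2^{O(w^2)}}\,b^w.$$
We have $b^w\le(2w)^wn^{w/r}$. Using $wr$ in place of $r$ turns the last factor into $n^{1/r}$.

Finally, turn the lineage table into a batch of volume at most $2n$, with one formula per answer. Run the plan with $\delta=1/\lceil3/\varepsilon\rceil$, and divide each estimate by $1-\delta$. By Proposition 13, the result is at least the true probability, and at most $(1+\delta)/(1-\delta)\le1+\varepsilon$ times that probability. Since $r/\varepsilon\ge2$, all factors that depend only on $q$ can be absorbed into $c$. ∎

### 5.3 Consequences

**Running Time.** If the plan may grow with $\log n$, then its cost becomes near-linear.

**Corollary 15 (Near-linear approximation).** *Fix $w$. Given a monotone DNF formula $F$ of width at most $w$ with $n\ge2$ terms and arbitrary rational probabilities, and given $0<\varepsilon\le1/2$, a deterministic algorithm computes a number between $\mathbb P(F)$ and $(1+\varepsilon)\mathbb P(F)$ with $n\,(\log n/\varepsilon)^{O(1)}$ arithmetic operations and comparisons. If the probabilities are given with a common denominator $Q$, it uses $n\cdot\mathrm{poly}(\log n,\log Q,1/\varepsilon)$ bit operations. In particular, this applies to the lineage of every fixed UCQ.*

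*Proof.* Evaluate the plan from the proof of Theorem 14 with $r=\lceil\log_2n\rceil$, so that $n^{1/r}\le2$.

It remains to bound the lengths of the numbers. All calls at one depth of the recursion use the same parameters. Suppose that their inputs have the common denominator $Q_1$. Then the inputs at the next depth have the common denominator $Q_2=Q_1^wK^r$. If the outputs at the next depth have the common denominator $Q_3$, then the outputs at the current depth have the common denominator $Q_2^sKQ_3$. The depth is at most $w$, so all these denominators have $\mathrm{poly}(\log n,\log Q,1/\varepsilon)$ bits. Inside one compression, the only additional denominator comes from the total probability of the group, squared. So all numbers have $\mathrm{poly}(\log n,\log Q,1/\varepsilon)$ bits. ∎

If each disjunct has an atom that contains all its variables, then $n=O(|D|)$, and joins that start from this atom compute the lineage table at linear cost. Our bounds then hold with $|D|$ in place of $n$. This covers $q_0$ and the star queries of [8].

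**Conservativity and Ranking.** For a self-join-free conjunctive query, we can also evaluate the minimal plans of [8] and return $\min(\rho,\rho_\varepsilon)$. This score is an upper bound within a factor $1+\varepsilon$, is never worse than the propagation score, and is exact on safe queries. Both it and $\rho_\varepsilon$ rank two answers correctly whenever their probabilities differ by a factor larger than $1+\varepsilon$.

**Dependence on the Accuracy.** A standard argument shows that some power of $1/\varepsilon$ is needed in the running time, assuming the counting exponential time hypothesis. Under this hypothesis, there is a $\lambda>0$ such that the independent sets of bipartite graphs with $v$ vertices cannot be counted in deterministic time $O(2^{\lambda v})$ [1].

Store the two sides of such a graph in $R$ and $U$ with probability $1/2$, and its edges in $S$ with probability 1. Then $2^v(1-\mathbb P(q_0))$ is the number of independent sets, and an approximation with $\varepsilon=2^{-v-1}$ determines it. Hence no deterministic scheme for $q_0$ runs in time $\mathrm{poly}(|D|)\,\varepsilon^{-\lambda/2}$.

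## 6. Related Work

**Dissociation.** Gatterbauer and Suciu developed dissociation bounds for Boolean formulas [7] and for query plans [8, 9]. Their relative error vanishes when all probabilities of a fixed database are scaled towards 0. Theorem 14 gives a guarantee that is uniform over all databases and allows self-joins, with a richer set of operators. Van den Heuvel et al. [20] improve dissociation bounds by rescaling probabilities and combine them with Shannon expansion, building on the anytime algorithm of Fink, Huang, and Olteanu [5]. Section 4.3 also uses Shannon expansion, but compresses the branches so that their number grows only additively.

**Randomized approximation.** The algorithm of Karp, Luby, and Madras [13] and its refinements, such as [2], handle DNF formulas of any width and depend only quadratically on $1/\varepsilon$. Van Bremen and Meel [19] give a randomized scheme that avoids the lineage for self-join-free queries of bounded hypertree width. Our result is weaker in these respects, but its bounds hold with certainty.

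**Deterministic DNF counting.** Corollary 15 is closest to Trevisan's theorem [18], which gives linear time and a polynomial dependence on $1/\varepsilon$ for constant width under the uniform distribution. For monotone formulas, we remove the restriction on the distribution and lose a polylogarithmic factor. Luby and Veličković [14] and Gopalan, Meka, and Reingold [10] treat unbounded width. The latter achieve time $n^{\tilde O(\log\log n)}$ for additive error $1/\mathrm{polylog}(n)$. Lemma 6 adapts their sparsification and Rossman's use of Janson's inequality [17].

**Compression.** Sparse approximation of a convex combination goes back to Maurey [16], and greedy versions are well known [3]. Merge-and-reduce is standard in computational geometry [15], and Grünewälder [11] compresses empirical measures in batches. The closest use of compression that we know is by Yin and Zhang [21], who compress weighted sums of functions in $L^2$, given an oracle for inner products, in order to count approximately on graphs of unbounded degree. Fox, Lovász, and Zhao [6] estimate subgraph densities additively in deterministic time $\varepsilon^{-O(1)}v^2$ on graphs with $v$ vertices, by an induction that also loses a power of $\varepsilon$ per level. What we add is the core dissociation and the reduction of the width that it enables. Together they make the error relative, the total size of the subproblems almost linear, and the number of rounds independent of the data.

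## 7. Conclusions and Outlook

Upper bounds computed by a fixed plan can be made accurate on every tuple-independent database. For every UCQ, an extended plan of size polynomial in $1/\varepsilon$ achieves the ratio $1+\varepsilon$, at a cost proportional to $n^{1+1/r}$ on a lineage of $n$ terms, for any fixed $r$.

Two questions remain open. First, our exponent of $1/\varepsilon$ grows like $2^{O(w^2)}$, and a practical version would need a far smaller one. Second, we do not know whether the same guarantee is possible without the lineage, for example at almost linear cost in the database for all acyclic queries.
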